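\documentclass[conference,10pt]{IEEEtran}

\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{definition}[thm]{Definition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{ex}[thm]{Example}
\newtheorem{interpretation}[thm]{Interpretation}
\newtheorem{rem}[thm]{Remark}
\newenvironment{proof}{\begin{IEEEproof}}{\end{IEEEproof}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\diag}{\text{diag}}
\newcommand{\vol}{\text{Vol}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Optimal and Suboptimal Orthogonal Sublattices in Gaussian Wiretap Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
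\maketitle

\begin{abstract}
In lattice coset coding, the eavesdropper's probability of a correct decision is bounded by the theta series of a sublattice of the code lattice. Karrila and Hollanti suggested heuristically that orthogonal sublattices do not minimize this bound even when the code lattice is nonorthogonal. We show that this fails in dimension three for every index: there is a code lattice whose best sublattice of that index is cubic at every noise level. In dimensions $n\ge4$ we prove the opposite, apart from finitely many pairs of dimension and index: every proper orthogonal sublattice of every lattice is beaten at all noise levels by a single sublattice of the same index. When the index is a power of two, the only exception with $n\ge4$ is $\Z^4\subset D_4^\star$, up to similarity.
\end{abstract}

\section{Introduction}

A lattice coset code for the wiretap channel \cite{Wyner,OSB} consists of two nested lattices $\Lambda_e\subset\Lambda_b\subset\R^n$. The messages are the $N=|\Lambda_b/\Lambda_e|$ cosets, and a message is sent as a random point $\mathbf{x}$ of its coset. The legitimate receiver Bob and the eavesdropper Eve observe
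$$
\mathbf{y}_b=\mathbf{x}+\mathbf{n}_b,\qquad \mathbf{y}_e=\mathbf{x}+\mathbf{n}_e,
$$
with white Gaussian noise of variances $\sigma_b^2<\sigma_e^2$. Reliability is governed by $\Lambda_b$ and the data rate by $N$. Once these are fixed, it remains to choose a sublattice of index $N$ with a small theta series, since this series bounds the eavesdropper's correct decision probability (ECDP).

Karrila and Hollanti \cite{KH} proved that skewing an orthogonal lattice decreases its theta series at every noise level. They deduced that $2^k\Lambda_b$ is a suboptimal sublattice of an orthogonal $\Lambda_b$. They also proposed that orthogonal sublattices should be avoided when $\Lambda_b$ is nonorthogonal, but left this as a heuristic \cite[Interpretation III.4 ii)]{KH}, because such a $\Lambda_b$ need not contain any skewing of the sublattice.

To our knowledge the question has remained open. Results on the minima of theta series \cite{Montgomery,CKMRV,LW3,LW4} concern all lattices of a given volume, and a minimizer need not lie in $\Lambda_b$. Later wiretap designs favor well-rounded sublattices \cite{Damir}, a class that includes the cubic ones. For a fixed $\Lambda_b$, the rescaled sublattices of index $N$ equidistribute as $N\to\infty$ \cite{COU}, but not uniformly in $\Lambda_b$.

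Call a sublattice \emph{improvable} if another sublattice of the same index has a strictly smaller theta series at all noise levels. Our results are the following.
\begin{itemize}
\item[i)] The conclusion of \cite{KH} does not extend to general code lattices in $\R^3$, however large the index is. For every $N\ge2$ there is a nonorthogonal $\Lambda_b\subset\R^3$ whose best sublattice of index $N$ is $\Z^3$, at every noise level.
\item[ii)] For $n\ge4$, every orthogonal sublattice of index $N\ge2$ of every lattice is improvable, provided that $N$ exceeds an absolute constant or $n\ge5000$. So only finitely many pairs $(n,N)$ with $n\ge4$ admit exceptions.
\item[iii)] For $n\ge4$ there are no exceptions when $N$ is divisible by $3$, $4$ or $5$, and exactly one, up to similarity, when $N=2$. In these dimensions this settles all codes that carry an integer number of bits. There is also an exception with $(n,N)=(4,7)$.
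\end{itemize}

For ii) and iii) we replace skewings by stable lattices. A theorem of Regev and Stephens-Davidowitz \cite{RSD} bounds their theta series, and our main task is to find a stable lattice inside a prescribed lattice. Result i) is related to work on shifted hexagonal layers by Baernstein \cite{Baernstein} and by B\'etermin and Petrache \cite{BP}. It contrasts with the fact that, among all lattices of volume one, $\Z^3$ is a saddle point of the theta series \cite{Betermin}.

\section{Preliminaries}

We first fix the notation and collect the known results that we use. As in \cite{CS}, the \emph{norm} of a vector is its squared length. A lattice is \emph{orthogonal} if it has an orthogonal basis, and \emph{cubic} if it has an orthogonal basis of vectors of equal length. The dual of $\Lambda$ is $\Lambda^\star$, and $\langle t\rangle$ is the distance from $t\in\R$ to $\Z$.

\begin{definition}
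For $x>0$, let $\psi_\Lambda(x)=\sum_{\bt\in\Lambda}e^{-x\|\bt\|^2}$. A sublattice $\Lambda_o\subset\Lambda_b$ of finite index is \emph{improvable} if there is a sublattice $\Lambda_e\subset\Lambda_b$ of the same index such that
$$
\psi_{\Lambda_e}(x)<\psi_{\Lambda_o}(x)\quad\text{for all }x>0.
$$
\end{definition}

\begin{interpretation}
By \cite{OSB}, the ECDP satisfies
\begin{equation}
\label{ecdp}
P_{c,e}\le\frac{\vol(\Lambda_b)}{(2\pi\sigma_e^2)^{n/2}}\,\psi_{\Lambda_e}\!\left(\frac1{2\sigma_e^2}\right).
\end{equation}
Improving a sublattice lowers this bound for every $\sigma_e$ and leaves Bob's lattice and the data rate unchanged. It also lowers the flatness factor, which bounds the information leakage \cite{LLBS}. All our comparisons concern these bounds rather than the exact probabilities.
\end{interpretation}

For a full-rank lattice in $\R^n$, the Poisson formula reads
\begin{equation}
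\label{poisson}
\psi_\Lambda(x)=\frac{(\pi/x)^{n/2}}{\vol(\Lambda)}\,\psi_{\Lambda^\star}(\pi^2/x).
\end{equation}
A sublattice $M\subset\Lambda$ is \emph{primitive} if it is the intersection of $\Lambda$ with a subspace. Then $\Lambda/M$ denotes the projection of $\Lambda$ onto $M^\perp$, and $\vol(\Lambda)=\vol(M)\vol(\Lambda/M)$.

\begin{lemma}[\cite{KH,RSD}]
\label{block}
If $M\subset\Lambda$ is primitive and $x>0$, then $\psi_\Lambda(x)\le\psi_M(x)\psi_{\Lambda/M}(x)$. Equality holds only if $\Lambda$ is the orthogonal sum of $M$ and $\Lambda/M$.
\end{lemma}

\begin{proof}
The points of $\Lambda$ above $\bt\in\Lambda/M$ form a set $\bt+\bu+M$ with $\bu$ in the span of $M$. By \cite[Lemma III.1]{KH}, they contribute at most $e^{-x\|\bt\|^2}\psi_M(x)$. Equality requires $\bu\in M$, that is, $\bt\in\Lambda$.
\end{proof}

\begin{definition}
A full-rank lattice $L\subset\R^m$ is \emph{stable} if $\vol(L)=1$ and its sublattices of all ranks have volume at least one.
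\end{definition}

We use three standard facts \cite{Grayson,RSD}.
\begin{itemize}
\item If $\vol(L)=1$, the primitive sublattices of rank $k$ in $L$ and of rank $m-k$ in $L^\star$ have the same volumes. So duals of stable lattices are stable. For $m\le3$, such an $L$ is stable as soon as $L$ and $L^\star$ have minimal norm at least one.
\item The stable lattices in $\R^m$ form a compact set.
\item Every lattice $\Lambda$ has a \emph{canonical filtration} $0=M_0\subset\dots\subset M_s=\Lambda$ by primitive sublattices. Each $M_j/M_{j-1}$ is a scalar multiple of a stable lattice, and the scalars increase with $j$.
\end{itemize}

The next theorem is the low-dimensional case of \cite[Theorem 1.6]{RSD}. We recall the argument because we need the case of equality.

\begin{thm}[Regev and Stephens-Davidowitz]
\label{rsd}
If $L\subset\R^m$ is stable, $m\le4$ and $x>0$, then $\psi_L(x)\le\psi_{\Z^m}(x)$. Equality holds only if $L$ is cubic.
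\end{thm}

\begin{proof}
We use induction on $m$, the case $m=1$ being trivial. By \eqref{poisson} we may assume $x\ge\pi$. Let $L$ maximize $\psi_L(x)$ among stable lattices. It suffices to show that $L$ is cubic.

If $L$ has a sublattice $M$ of volume one with rank strictly between $0$ and $m$, then $M$ is primitive and both $M$ and $L/M$ are stable. Lemma \ref{block} and the induction hypothesis then show that $L$ is cubic.

Otherwise $e^{sB/2}L$ is stable for small $|s|$, where $B=\bu\bu^T-I/m$ and $\bu$ is any unit vector. The second derivative of its psi function at $s=0$, averaged over $\bu$, is
$$
\frac{m-1}{m^2}\sum_{\bt\in L}x\|\bt\|^2\left(\frac{2x\|\bt\|^2}{m+2}-1\right)e^{-x\|\bt\|^2}.
$$
This is positive since $2\pi>m+2$, contradicting maximality.
\end{proof}

\begin{lemma}[cf.\ \cite{FS}]
\label{convex}
The function $u\mapsto\log\psi_\Z(e^u)$ is strictly convex.
\end{lemma}

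\begin{proof}
By \eqref{poisson} it is enough to consider $y=e^u\ge\pi$. Let $X=yk^2$, where $k\in\Z$ has probability proportional to $e^{-yk^2}$. The second derivative is $\mathbb{E}X^2-(\mathbb{E}X)^2-\mathbb{E}X$. It is positive because $\mathbb{E}X^2\ge\pi\,\mathbb{E}X$ and $0<\mathbb{E}X\le\sum_k\pi k^2e^{-\pi k^2}<1$.
\end{proof}

\section{Improving an orthogonal sublattice}

We begin by reducing the problem to an arithmetic one that does not involve the side lengths of the orthogonal lattice.

\begin{lemma}
\label{compare}
Let $L\subset\R^m$ be stable, $m\le4$, and let $D=\diag(a_1,\dots,a_m)$ with $a_i>0$. Then $\psi_{DL}(x)\le\psi_{D\Z^m}(x)$ for all $x>0$. If equality holds for some $x$, then $L$ is cubic and one of its unit vectors is an eigenvector of $D$.
\end{lemma}

\begin{proof}
Assume $a_1\le\dots\le a_m$. Let $b_1\le\dots\le b_m$ be the scalars in the canonical filtration $(M_j)$ of $DL$, each repeated according to the rank of its quotient. As $L$ is stable, every sublattice of $DL$ of rank $k$ has volume at least $a_1\cdots a_k$. Hence
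$$
\sum_{i\le k}\log b_i\ge\sum_{i\le k}\log a_i
$$
whenever $k$ is the rank of some $M_j$, with equality for $k=m$. Between these ranks the left side is affine in $k$ and the right side is convex, so the inequality holds for all $k$. Therefore
$$
\psi_{DL}(x)\le\prod_{i}\psi_\Z(xb_i^2)\le\prod_i\psi_\Z(xa_i^2)=\psi_{D\Z^m}(x).
$$
The first step uses Lemma \ref{block} and Theorem \ref{rsd}. The second uses Lemma \ref{convex} and Karamata's majorization inequality.

If both steps are equalities, then $DL$ has a basis $a_i\mathbf{o}_i$ with the $\mathbf{o}_i$ orthonormal. The basis $\bu_i=a_iD^{-1}\mathbf{o}_i$ of $L$ satisfies
$$
\sum_i a_i^{-2}\|\bu_i\|^2=\operatorname{tr}D^{-2}=\sum_ia_i^{-2}.
$$
Since $\|\bu_i\|\ge1$, all $\bu_i$ are unit vectors. They are orthogonal because $\vol(L)=1$. Finally, $\|D\bu_1\|=a_1$ is the least eigenvalue of $D$, so $\bu_1$ is an eigenvector.
\end{proof}

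\begin{definition}
For $\bc\in\Z^m$ and an integer $q\ge2$, let
$$
\Gamma_q(\bc)=\Z^m+\Z\,\bc/q.
$$
We call $\bc$ \emph{good} modulo $q$ if $\Gamma_q(\bc)$ contains a stable lattice other than $\Z^m$, and \emph{very good} if it contains a stable lattice that is not cubic.
\end{definition}

These properties depend only on $\bc$ modulo $q$. They are preserved by permutations, sign changes and multiplication by units modulo $q$, and they pass from $q$ to its multiples.

\begin{lemma}
\label{reduce}
Let $\Lambda_o=D\Z^n$, with $D$ positive diagonal, have index $N\ge2$ in $\Lambda_b$. Suppose that $\Lambda_o$ is not improvable. Then $\Lambda_b=D\,\Gamma_N(\bc)$, where all entries of $\bc$ are coprime to $N$. Moreover, if $q\ge2$ divides $N$ and $m\le4$, then no $m$ entries of $\bc$ form a very good vector modulo $q$. If $m<n$, they do not form a good one either.
\end{lemma}

\begin{proof}
Let $\Gamma=D^{-1}\Lambda_b$. Suppose that some $\bv\in\Gamma\setminus\Z^n$ has an integer coordinate. We may take it to be $v_n=0$. Then $D\be_1,\dots,D\be_{n-1},D(\be_n+\bv)$ generate a skewing of $\Lambda_o$ inside $\Lambda_b$, which is an improvement by Lemma \ref{block}. So no such $\bv$ exists, and every coordinate embeds $\Gamma/\Z^n$ into $\R/\Z$. This gives the first claim.

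Let $\bc'$ consist of, say, the last $m$ entries of $\bc$, and let $L\ne\Z^m$ be a stable sublattice of $\Gamma_q(\bc')$. The coordinate projection $\Gamma_q(\bc)\to\Gamma_q(\bc')$ is surjective with kernel $\Z^{n-m}$. Thus the preimage $L'$ of $L$ has volume one, and $DL'$ has index $N$ in $\Lambda_b$. Lemmas \ref{block} and \ref{compare} give $\psi_{DL'}\le\psi_{\Lambda_o}$.

If $L$ is not cubic, the inequality of Lemma \ref{compare} is strict for all $x$. If $m<n$, that of Lemma \ref{block} is strict, since equality would put $\{0\}\times L$ inside $\Gamma$, and hence inside $\Z^n$. In both cases $\Lambda_o$ would be improvable.
\end{proof}

We will find stable lattices by shearing $\Z^m$ along $\bc$. Let $\bc\in\Z^m$ be primitive, let $Q=\|\bc\|^2$, and let $P$ be the projection onto $\bc^\perp$. A homomorphism $\tau:P\Z^m\to\R/\Z$ defines the lattice
\begin{equation}
\label{shear}
L_\tau=\{\bu+s\bc:\ \bu\in P\Z^m,\ s\equiv\tau(\bu)\bmod 1\}
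\end{equation}
of volume one. The least norm above $\bu\ne0$ is $\|\bu\|^2+Q\langle\tau(\bu)\rangle^2$. The dual lattice consists of the vectors
\begin{equation}
\label{sheardual}
\bw+\kappa\bc/Q,\qquad\kappa\in\Z,\quad\bw\perp\bc,
\end{equation}
with $\bw\cdot\bu\equiv-\kappa\tau(\bu)$ for all $\bu\in P\Z^m$. Their norms are $\|\bw\|^2+\kappa^2/Q$.

We have $\Z^m=L_{\tau_0}$ for $\tau_0(P\mathbf{y})=\mathbf{y}\cdot\bc/Q$, and $L_\tau\subset\Gamma_q(\bc)$ whenever $q(\tau-\tau_0)=0$. In particular, inside $\Gamma_q(\bc)$ the values of $\tau$ on a basis can be placed in any closed intervals of length $1/q$.

\begin{lemma}
\label{patterns}
The following hold.
\begin{itemize}
\item[a)] The vectors $(1,1,1,1)$, $(1,1,1)$ and $(1,2)$ are good modulo $2$, $3$ and $5$, respectively.
\item[b)] $(1,1,1,1)$ is very good modulo every $q\ge4$, $q\ne6$.
\item[c)] $(1,1,2)$ and $(1,2,2)$ are very good modulo every $q\ge200$.
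\end{itemize}
\end{lemma}

\begin{proof}
a) Take the mirror image $(I-2\bc\bc^T/Q)\Z^m$.

b) Passing to a divisor, we may assume that $q=4$ or that $q\ge5$ is odd. Write $q=j_1+\dots+j_4$ with $j_i\in\{\lfloor q/4\rfloor,\lceil q/4\rceil\}$, and set
$$
\tau(P\be_i)=\tfrac14+j_i/q=\tfrac12+\delta_i.
$$
Then $\delta=0$ for $q=4$, and otherwise $\delta=\pm(3,-1,-1,-1)/(4q)$ up to order. We check the sublattices of $L_\tau$ rank by rank.

The nonzero vectors of $P\Z^4$ of norm less than $2$ are $\pm P\be_i$, of norm $3/4$, and the three orthogonal pairs of unit vectors $\pm P(\be_1+\be_j)$. Let $\pm\bv_j$ be the shortest vectors of $L_\tau$ above the latter. For $q=5$, the $\bv_j$ have norm $1.04$ and all other nonzero vectors have norm at least $\frac34+4(0.35)^2=1.24$. For the other $q$, the $\bv_j$ have norm at least $1$ and the rest have norm at least $\frac34+4(\frac{11}{28})^2>1.25$. This settles rank one. It also shows that $L_\tau$ is not cubic, as it has at most six unit vectors.

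A sublattice of rank two has a reduced basis, with norms $\alpha\le\beta$. If the basis consists of two of the $\pm\bv_j$, its projection already has volume one. Otherwise its squared volume is at least $\alpha(\beta-\alpha/4)$. This is at least $1.04\cdot0.98>1$ for $q=5$, and at least $1$ for the other $q$.

For rank three we bound the norms of the nonzero dual vectors \eqref{sheardual}. They are at least one if $|\kappa|\ge2$, and also if $\kappa=0$, when $\bw\in\Z^4$. If $\kappa=1$, then $\bw=\mathbf{h}-\delta$ with $\mathbf{h}\in(\Z+\frac12)^4$ and $\sum h_i=0$. If $\|\mathbf{h}\|=1$, then $|\mathbf{h}\cdot\delta|\le1/(2q)$, so the norm is at least $1-\frac1q+\frac14\ge1$. Otherwise $\|\mathbf{h}\|\ge\sqrt3$ and $\|\bw\|>1$. Hence $L_\tau$ is stable.

c) It suffices to find $\tau$ such that $L_\tau$ has minimal norm greater than one and $L_\tau^\star$ has minimal norm at least one. In the dual only $\kappa=1,2$ need checking, because $Q\le9$ and $\kappa=0$ gives integer vectors. For a basis $\bu_1,\bu_2$ of $P\Z^3$, write $t_i=\tau(\bu_i)$ and $w_i=\bw\cdot\bu_i\equiv-\kappa t_i$.

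For $\bc=(1,1,2)$, the basis $\bu_1=P\be_3$, $\bu_2=P(\be_1+\be_3)$ is orthogonal, with norms $\frac13$ and $\frac12$. Choose $t_1\in[0.49,0.51]$ and $t_2\in[0.29,0.295]$. Up to sign, the nonzero vectors of $P\Z^3$ of norm at most one are $\bu_1$, $\bu_2$ and $\bu_1\pm\bu_2$. The norms above them are at least
$$
\tfrac13+6(0.49)^2,\quad\tfrac12+6(0.29)^2,\quad\tfrac56+6(0.195)^2.
$$
The dual norms are $\kappa^2/6+3w_1^2+2w_2^2$. For $\kappa=1,2$ they are at least
$$
\tfrac16+3(0.49)^2+2(0.29)^2,\quad\tfrac23+2(0.41)^2.
$$
All five numbers exceed one.

For $\bc=(1,2,2)$, take $\bu_1=P(\be_2+\be_3)$ and $\bu_2=P\be_2$, so that $a\bu_1+b\bu_2$ has norm $(2a^2+2ab+5b^2)/9$. Choose $t_1\in[0.37,0.38]$ and $t_2\in[0.68,0.69]$. Up to sign, the nonzero vectors of norm at most one are as follows.
$$
\begin{array}{c|cccc}
\bu&\bu_1&2\bu_1&\bu_2,&\bu_2+\bu_1,\\
&&&\bu_2-\bu_1&\bu_2-2\bu_1\\ \hline
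\|\bu\|^2&2/9&8/9&5/9&1\\
\langle\tau(\bu)\rangle\ge&0.37&0.24&0.30&0.05
\end{array}
$$
In each column $\|\bu\|^2+9\langle\tau(\bu)\rangle^2>1$. The dual norms are
$$
\kappa^2/9+\tfrac92w_1^2+2(w_2-w_1/2)^2,
$$
which exceeds one if $|w_1|\ge\frac12$. Otherwise $w_1=-t_1$ for $\kappa=1$ and $w_1=1-2t_1$ for $\kappa=2$. In both cases $|w_2-w_1/2|\ge0.48$, and the norm exceeds $1.1$.
\end{proof}

Call two units $c_1,c_2$ modulo $q$ \emph{related} if one is congruent to $\pm1$ or $\pm2$ times the other. Unrelated entries can be handled in the plane. The intervals in the next proof are the chords that a horizontal line cuts from the Ford circles \cite{Ford}.

\begin{lemma}
\label{planar}
There is an absolute constant $N_0\ge10^6$ with the following property. Let $c_1,c_2$ be unrelated units modulo $q$, let $\bc=(c_1,c_2)$, and let $Q$ be the minimal norm of $q\Gamma_q(\bc)$. Then $\bc$ is very good modulo $q$ if
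\begin{itemize}
\item[a)] $q>\max(1800,4Q)$, or
\item[b)] $q\ge N_0$, or $q$ is a prime greater than $10^6$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\bb\in\Z^2$ be a shortest nonzero vector of $q\Gamma_q(\bc)$. This lattice has volume $q$, so Hermite's bound gives $Q\le2q/\sqrt3<q^2$. Thus $\bb$ is a nonzero multiple of $\bc$ modulo $q$, and neither of its entries vanishes. As $c_1,c_2$ are unrelated, $Q\ne2,5$, whence $Q\ge8$. Put $r=\sqrt Q$.

Let $\bb^\perp$ be $\bb$ rotated by a right angle. Then $\Gamma_q(\bc)$ has a basis $\bb/q$, $t_0\bb+\bb^\perp/Q$ for some real $t_0$. For every $t\in T=t_0+\frac1q\Z$, the vectors $\bb$ and $t\bb+\bb^\perp/Q$ generate a sublattice of volume one, with norms
$$
Q(kt-j)^2+k^2/Q,\qquad j,k\in\Z.
$$
It has a nonzero vector of norm at most one exactly when
\begin{equation}
\label{intervals}
\left|t-\frac jk\right|\le\rho_k:=\frac{\sqrt{Q-k^2}}{kQ}
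\end{equation}
for some reduced fraction $j/k$ with $1\le k\le r$. Hence any $t\in T$ outside these intervals gives a stable lattice that is not cubic.

a) Let $k,l\le r$ be coprime positive integers with $k+l>r$. They are the denominators of two consecutive fractions of the Farey sequence of order $\lfloor r\rfloor$, at distance $1/(kl)$. No interval \eqref{intervals} contains the center of another in its interior, since a lattice of volume one cannot have independent vectors of norms $<1$ and $\le1$. So the gap between the intervals of our two fractions is uncovered. Writing $k=r\cos\alpha$ and $l=r\cos\beta$, its length is
$$
g=\frac{1-\sin(\alpha+\beta)}{kl}\ge\frac{\cos^2(\alpha+\beta)}{2kl}\ge\frac{(k^2+l^2-Q)^2}{2Q^2kl}.
$$
The last step uses $\cos(\alpha+\beta)\cos(\alpha-\beta)=(k^2+l^2-Q)/Q$.

Take $l=\lfloor r\rfloor$ and $k=l-1$, except that $(k,l)=(1,3)$ for $Q=13$. If $Q<25$, then $Q\in\{8,10,13,17,18,20\}$, and the bound gives $g\ge1/384$. If $l\ge5$, then $Q\le l^2+2l$ gives
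$$
g\ge\frac{\gamma_l^2}{2l^2},\qquad\gamma_l=\frac{l^2-4l+1}{l^2+2l}.
$$
Here $\gamma_l\ge l/30$ for $5\le l\le18$, and $\gamma_l^2>1/2$ for $l\ge19$. In all cases $g\ge\min(1/1800,1/(4Q))>1/q$, so the gap meets $T$.

b) By a) we may assume $\sqrt q/2\le r\le1.075\sqrt q$. We count how many of the $q$ points of $T/\Z$ are covered. Fix $k\le r$ and a divisor $d$ of $k$. As $t$ runs over $T/\Z$ and $j$ over $\Z/d\Z$, the difference $t-j/d$ runs $\gcd(q,d)$ times over $\operatorname{lcm}(q,d)$ equally spaced points of $\R/\Z$. So the number of pairs with $\langle t-j/d\rangle\le\rho_k$ differs from $2\rho_kqd$ by at most $\gcd(q,d)$. By M\"obius inversion, the reduced fractions with denominator $k$ cover at most
$$
2\rho_kq\varphi(k)+\sum_{d\mid k}\gcd(q,d)
$$
points, where $\varphi$ is Euler's function.

Let $\nu$ be the number of divisors of $q$ not exceeding $r$. Grouping the $d$ according to $\gcd(q,d)$, we see that the error terms add up to at most
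$$
r\sum_{d\le r}\frac{\gcd(q,d)}d\le\nu r(1+\log r).
$$
For the main terms, note that for $0\le y\le r$,
$$
\sum_{k\le y}\frac{\varphi(k)}k=\sum_{d\ge1}\frac{\mu(d)}d\left\lfloor\frac yd\right\rfloor\le\frac{6y}{\pi^2}+1+\log r,
$$
because $\sum_{d\ge2}\min(1/d,r/d^2)\le1+\log r$. Partial summation against the decreasing function $\sqrt{Q-y^2}$ now bounds the covered proportion of $T/\Z$ by
$$
\frac3\pi+\frac{2(1+\log r)}r+\frac{\nu r(1+\log r)}q.
$$
Since $\nu=q^{o(1)}$, this tends to $3/\pi<1$ as $q\to\infty$, uniformly in our range of $r$. For a prime $q>10^6$ we have $\nu=1$, and the three terms are less than $0.955$, $0.029$ and $0.009$.
\end{proof}

We can now state our first main result. Its meaning for code design is explained before the proof.

\begin{thm}
\label{main}
Let $n\ge4$, let $\Lambda_b\subset\R^n$ be any full-rank lattice, and let $\Lambda_o$ be an orthogonal sublattice of index $N\ge2$. Then $\Lambda_o$ is improvable in each of the following cases.
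\begin{itemize}
\item[a)] $N$ is even, and $n\ge5$ or $\Lambda_o$ is not cubic.
\item[b)] $N$ is divisible by $3$, $4$, $5$ or a prime greater than $10^6$.
\item[c)] $N\ge N_0$, the absolute constant of Lemma \ref{planar}.
\item[d)] $n\ge5000$.
\end{itemize}
If $N$ is a power of two, then $\Lambda_o$ is improvable unless the pair $\Lambda_o\subset\Lambda_b$ is similar to $\Z^4\subset D_4^\star=\Gamma_2(1,1,1,1)$.
\end{thm}

\begin{interpretation}
The theorem has the following consequences.
\begin{itemize}
\item[i)] In cases a)--d), Bob's lattice may be chosen for reliability alone. Whatever the choice, an orthogonal sublattice does not minimize \eqref{ecdp} at any noise level.
\item[ii)] The better sublattice does not depend on $\sigma_e$, which the transmitter may not know.
\item[iii)] A code in dimension $n\ge4$ that carries an integer number $k\ge2$ of bits has $4\mid N$, so the heuristic of \cite{KH} holds for it without exception. The proof gives the better sublattice explicitly in this case.
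\end{itemize}
\end{interpretation}

\begin{IEEEproof}[Proof of Theorem \ref{main}]
Suppose that $\Lambda_o$ is not improvable. Rotate it to the form $D\Z^n$, and let $\bc$ be as in Lemma \ref{reduce}. In each case we derive a contradiction.

a) All entries of $\bc$ are odd. For $n\ge5$, Lemma \ref{patterns}~a) contradicts Lemma \ref{reduce}. For $n=4$, let $L\subset D_4^\star$ be the mirror image used in that lemma. The unit vectors of $L$ have all coordinates $\pm\frac12$, so one of them is an eigenvector of $D$ only if $D$ is scalar. By Lemma \ref{compare}, $DL$ improves $\Lambda_o$ unless $\Lambda_o$ is cubic. If moreover $N=2$, the only pair left is a multiple of $\Z^4\subset D_4^\star$. Together with b), this proves the last assertion of the theorem.

b), c) Modulo $3$ or $4$, all units are $\pm1$, and Lemma \ref{patterns}~a) or b) applies. Modulo $5$, either the first four entries agree up to sign or two of them have ratio $\pm2$, and the same lemma applies.

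Now let $q$ be either $N\ge N_0$ or a prime factor of $N$ greater than $10^6$. By Lemmas \ref{reduce} and \ref{planar}~b), the entries of $\bc$ are pairwise related modulo $q$. Scale $c_1$ to $1$. Up to sign, each entry is then $1$ or, if $q$ is odd, possibly $2$ or $2^{-1}$. The last two values are unrelated since $q>9$. After another scaling, all entries are therefore $1$ or $2$ up to sign. So the first four entries either agree or contain $(1,1,2)$ or $(1,2,2)$. By Lemma \ref{patterns}, this contradicts Lemma \ref{reduce}.

d) Let $p$ be a prime factor of $N$. By a) and b) we have $7\le p\le10^6$. By Lemma \ref{patterns}~b), no four entries agree up to sign modulo $p$. Hence $5000\le3(p-1)/2$, and $p>1800$.

The patterns $(1,1,2)$ and $(1,2,2)$ are now excluded as well, so each entry $c_i$ is related to at most two others. Indeed, if another entry is $\pm c_i$, then there are at most two such entries, and none is $\pm2c_i$ or $\pm2^{-1}c_i$. Otherwise there is at most one entry of each of the last two kinds. Thus we can greedily select at least $n/3>1666$ pairwise unrelated entries.

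Let $R=\lfloor\sqrt{p/8}\rfloor\ge0.32\sqrt p$. For each selected $c_i$ there are $2R$ residues $j$ with $jc_i\in\{\pm1,\dots,\pm R\}$ modulo $p$. As
$$
1666\cdot2R>1000\sqrt p\ge p,
$$
some $j$ serves two selected entries. For this pair, the minimal norm in Lemma \ref{planar} satisfies $Q\le2R^2<p/4$. The pair is thus very good by part a) of that lemma, contradicting Lemma \ref{reduce}.
\end{IEEEproof}

\section{Optimal orthogonal sublattices}

We next show that the assumption $n\ge4$ cannot be dropped for any index. Write $\one=(1,1,1)$.

\begin{thm}
\label{three}
Let $N\ge2$ and $\Lambda_b=\Z^3+\Z\,\one/N$. Every sublattice $L\subset\Lambda_b$ of index $N$ satisfies
$$
\psi_L(x)\ge\psi_{\Z^3}(x)\quad\text{for all }x>0.
$$
Equality holds for some $x$ only if $L$ is $\Z^3$ or its mirror image in the plane $\one^\perp$.
\end{thm}

\begin{interpretation}
This $\Lambda_b$ is nonorthogonal. For $N=2$ it is the body-centered cubic lattice, and for $N\ge3$ its projection along its shortest vector $\one/N$ is hexagonal. Nevertheless, a cubic sublattice minimizes \eqref{ecdp} for every $\sigma_e$. So the heuristic of \cite{KH} fails in dimension three at every data rate.
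\end{interpretation}

\begin{IEEEproof}[Proof of Theorem \ref{three}]
As $\vol(L)=1$, by \eqref{poisson} it suffices to compare both $\psi_L(x)$ and $\psi_{L^\star}(x)$ with $\psi_{\Z^3}(x)$ for $x\ge\pi$. Put $z=e^{-x}<0.0433$. Then
$$
\psi_{\Z^3}(x)=(1+2z+2z^4+\cdots)^3<1+6.6z.
$$
Let $P$ be the projection onto $\one^\perp$. The lattice $H=P\Z^3=P\Lambda_b$ is hexagonal, with minimal vectors $\pm P\be_i$ of norm $2/3$. Its dual is the root lattice $A=\Z^3\cap\one^\perp$, which has index $3$ in $H$. Let $h$ be the index of $PL$ in $H$. Comparing volumes gives $L\cap\R\one=\Z\one/h$.

\emph{Step 1: the case $h\ge2$.} A lattice with a nonzero vector of norm at most $1/2$ has $\psi\ge1+2z^{1/2}>1+9z$. This covers $L$ for $h\ge3$. For $h=2$, the lattice $PL$ contains some $P\be_i$, above which $L$ has a vector of norm at most $\frac23+\frac3{16}=\frac{41}{48}$. Hence
$$
\psi_L(x)\ge1+2z^{3/4}+2z^{41/48}>1+7z.
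$$

The dual $L^\star$ contains the planar lattice $(PL)^\star$, in which $A$ has index $h$. For $h\ge4$, its minimal norm is at most $2/h\le1/2$ by Hermite's bound. For $h=2,3$, it either contains a root divided by $h$, of norm at most $1/2$, or equals $H$. In the last case $\psi_{L^\star}(x)\ge1+6z^{2/3}>1+9z$.

From now on $h=1$. Then $L=L_\tau$ as in \eqref{shear}, with $\bc=\one$. The values $\tau_i=\tau(P\be_i)$ sum to zero modulo one. They all equal $\frac13$ for $\Z^3$ and $-\frac13$ for its mirror image.

\emph{Step 2: the lattice $L_\tau$.} We have
$$
\psi_L(x)=\sum_{\bu\in H}z^{\|\bu\|^2}F(\tau(\bu)),\quad F(t)=\sum_{j\in\Z}z^{3(t+j)^2}.
$$
By the Poisson formula and Jacobi's triple product, $F(t)$ is a positive multiple of
$$
\prod_{k\ge1}\left(1+2s^{2k-1}\cos2\pi t+s^{4k-2}\right),\quad s=e^{-\pi^2/(3x)}.
$$
The factors are positive increasing affine functions of $\cos2\pi t$, so $F$ is convex in $\cos2\pi t$. The tangent at $t=\frac13$ gives
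\begin{equation}
\label{tangent}
F(t)\ge F(\tfrac13)+\lambda\left(\cos2\pi t+\tfrac12\right),
\end{equation}
where $\lambda=-F'(\frac13)/(\pi\sqrt3)$. Explicitly,
$$
\lambda=\frac{2xz^{1/3}}{\pi\sqrt3}(1-2z+4z^5-5z^8+\cdots)\ge0.33\,xz^{1/3}.
$$
If $t_1+t_2+t_3\in\Z$, then $f(t_1,t_2,t_3):=\frac32+\sum_i\cos2\pi t_i$ equals
$$
2\left(\cos\pi(t_1+t_2)+\tfrac12\cos\pi(t_1-t_2)\right)^2+\tfrac12\sin^2\pi(t_1-t_2).
$$
By symmetry it follows that, for all $i,j$,
\begin{equation}
\label{fbound}
f(t_1,t_2,t_3)\ge2\langle t_i-t_j\rangle^2\ge0.
\end{equation}
Put $f_0=f(\tau_1,\tau_2,\tau_3)$. If $f_0=0$, the $\tau_i$ are equal and nonzero, so $L$ is $\Z^3$ or its mirror image.

Split $H\setminus A$, on which $\tau_0=\pm\frac13$, into orbits of the rotation by $2\pi/3$. Each orbit sums to zero. By \eqref{tangent} and \eqref{fbound}, each contributes at least as much to $\psi_L$ as to $\psi_{\Z^3}$. The two orbits $\pm\{P\be_i\}$ give a surplus of at least $2z^{2/3}\lambda f_0\ge0.66\,xzf_0$.

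On $A$ we have $\tau_0=0$. Pairing $j$ with $-j$ gives $F(t)\ge F(0)(1-3x\langle t\rangle^2)$. Every $\bu\in A$ is a sum of at most $\|\bu\|^2/2$ roots $\be_i-\be_j$, so \eqref{fbound} gives $\langle\tau(\bu)\rangle^2\le\|\bu\|^4f_0/8$. The total deficit on $A$ is therefore at most
$$
\tfrac38\,xf_0F(0)\left(24z^2+216z^6+\cdots\right)\le0.4\,xzf_0,
$$
where the series is $\sum_{\bu\in A}\|\bu\|^4z^{\|\bu\|^2}$. Hence
$$
\psi_L(x)-\psi_{\Z^3}(x)\ge0.26\,xzf_0.
$$

\emph{Step 3: the dual lattice.} Choose $\xi\in\one^\perp$ with $\xi\cdot\bu\equiv-\tau(\bu)$ on $H$. By \eqref{sheardual},
$$
\psi_{L^\star}(x)=\sum_{\kappa\in\Z}z^{\kappa^2/3}G(\kappa\xi),\quad G(\xi)=\sum_{\bu\in A}z^{\|\bu+\xi\|^2}.
$$
The lattice $A$ divides its plane into equilateral triangles whose centers form $H\setminus A$. These centers are the values of $\xi$ that give $\Z^3$ or its mirror image, and $G$ is constant on them. Write $\xi=\xi_0+\eta$, where $\xi_0$ is the center of a triangle containing $\xi$, and put $\varepsilon=\|\eta\|^2$.

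Let $\bp_1,\bp_2,\bp_3$ be the shortest vectors of $A+\xi_0$. They have norm $2/3$ and sum zero, and $\sum_i(\bp_i\cdot\eta)^2=\varepsilon$. The barycentric coordinates of $\xi$ in its triangle are $\omega_i=\frac13-\bp_i\cdot\eta\ge0$. The numbers $r_i=\|\bp_i+\eta\|^2-\frac23=2\bp_i\cdot\eta+\varepsilon$ satisfy $\sum_i\omega_ir_i=-\varepsilon$. Moreover,
$$
\sum_i\omega_i\log(3\omega_i)\le\sum_i\omega_i(3\omega_i-1)=3\varepsilon.
$$
Jensen's inequality with the weights $\omega_i$ now gives
$$
\frac13\sum_ie^{-xr_i}\ge e^{-\sum_i\omega_i(xr_i+\log3\omega_i)}\ge1+(x-3)\varepsilon.
$$
Here $x-3\ge0.045x$, because $x\ge\pi$.

The other vectors of $A+\xi_0$ have total weight
$$
3z^{2/3}(z^2+2z^4+\cdots)\le0.006\,z^{2/3}.
$$
They also fall into orbits with sum zero, so by Jensen's inequality the shift $\eta$ multiplies their weight by at least $1-x\varepsilon$. Altogether,
\begin{equation}
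\label{hole}
G(\xi)\ge G(\xi_0)+0.12\,xz^{2/3}\varepsilon.
\end{equation}
For $x\ge\pi$, this is a quantitative form of Baernstein's theorem \cite{Baernstein} that $G$ is smallest at the centers.

Since \eqref{hole} holds for every point of the plane, $G(\kappa\xi)\ge G(\kappa\xi_0)$ whenever $3\nmid\kappa$. If $3\mid\kappa$, then $\kappa\xi_0\in A$, and pairing $\bu$ with $-\bu$ gives $G(\kappa\xi)\ge G(0)(1-x\kappa^2\varepsilon)$. Here $G(0)<1.02$. Using \eqref{hole} for $\kappa=\pm1$, we obtain
\begin{align*}
\psi_{L^\star}(x)-\psi_{\Z^3}(x)&\ge x\varepsilon\Big(0.24z-1.02\sum_{j\in\Z}9j^2z^{3j^2}\Big)\\
&\ge0.2\,xz\varepsilon.
\end{align*}
This is positive unless $\xi=\xi_0$, and the theorem follows.
\end{IEEEproof}

\begin{rem}
Likewise, for every $x$, $\Z^2$ is the unique best sublattice of index $N$ in $\Gamma_N(1,1)$. If another one were at least as good, its preimage in $\Gamma_N(1,1,1)$ would be strictly better than $\Z^3$, as in the proof of Lemma \ref{reduce}.
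\end{rem}

Two further examples show that some exceptions in Theorem \ref{main} are unavoidable.

\begin{ex}
The sublattice $\Z^4\subset D_4^\star$ is optimal for every $x$. A sublattice of index two is the kernel of a nontrivial character $\chi:D_4^\star\to\{\pm1\}$. Its psi function is $\frac12(\psi_{D_4^\star}+S_\chi)$, where $S_\chi=\sum_\bt\chi(\bt)e^{-x\|\bt\|^2}$. The number $w$ of indices with $\chi(\be_i)=-1$ is even.

Let $\vartheta_2,\vartheta_3,\vartheta_4$ be the Jacobi theta functions at $e^{-x}$. For $w=0$ the kernel is $\Z^4$, and $S_\chi=\vartheta_3^4-\vartheta_2^4=\vartheta_4^4$ by Jacobi's identity \cite{CS}. For $w>0$, changing the sign of a coordinate with $\chi(\be_i)=-1$ cancels the half-integer vectors in pairs. Hence $S_\chi=\vartheta_3^{4-w}\vartheta_4^w\ge\vartheta_4^4$.
\end{ex}

\begin{ex}
The sublattice $\Z^4\subset\Gamma_7(1,1,1,2)$ is not improvable. Suppose that $L$ improves it. Letting $x\to\infty$ and $x\to0$, we see that $L$ and $L^\star$ have minimal norm at least one.

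Put $\bv=(1,1,1,2)/7$, which is too short to lie in $L$. Then $L$ is the kernel of a homomorphism $\chi$ to $\Z/7\Z$ with $\chi(\bv)=1$. The values $t_i=\chi(\be_i)$ satisfy $t_1+t_2+t_3+2t_4=0$. For $i,j\in\{1,2,3\}$, the vectors
$$
\bv-\be_i,\qquad j\bv-\be_4,\qquad(j+1)\bv-\be_4-\be_i
$$
have norm less than one. So $t_4\notin\{1,2,3\}$ and $t_i\notin\{1,2-t_4,3-t_4,4-t_4\}$. Up to the order of $t_1,t_2,t_3$, this leaves
$$
(0,0,0,0),\quad(2,2,2,4),\quad(2,2,0,5),\quad(2,0,0,6).
$$
The first two give $\Z^4$ and its mirror image in $\bv^\perp$, which are no improvement. For the last two, $L^\star$ contains $(4,4,0,3)/7$ and $(4,0,0,5)/7$, respectively, of norm $41/49$.
\end{ex}

\section{Conclusions}

Whether an orthogonal sublattice of a general code lattice can be the best choice depends on the dimension. In dimensions two and three, for every index, it can minimize the ECDP bound at all noise levels. From dimension four on, a single sublattice beats it at all noise levels, except possibly for finitely many pairs $(n,N)$. For $n\ge4$ and $N$ a power of two, the only exception up to similarity is $\Z^4\subset D_4^\star$.

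We have not determined the full list of exceptional pairs, which contains $(4,2)$ and $(4,7)$. The constants $10^6$ and $5000$ were chosen to keep the estimates short, and $N_0$ is effective but has not been computed. We know of no exception in dimension five or higher.

\begin{thebibliography}{99}

\bibitem{Wyner} A.~D. Wyner, ``The wire-tap channel,'' \emph{Bell Syst. Tech. J.}, vol.~54, 1975.

\bibitem{OSB} F.~Oggier, P.~Sol\'e, and J.-C. Belfiore, ``Lattice codes for the wiretap Gaussian channel: Construction and analysis,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.

\bibitem{KH} A.~Karrila and C.~Hollanti, ``A comparison of skewed and orthogonal lattices in Gaussian wiretap channels,'' arXiv:1411.5861.

\bibitem{Montgomery} H.~L. Montgomery, ``Minimal theta functions,'' \emph{Glasgow Math. J.}, vol.~30, 1988.

\bibitem{CKMRV} H.~Cohn, A.~Kumar, S.~D. Miller, D.~Radchenko, and M.~Viazovska, ``Universal optimality of the $E_8$ and Leech lattices and interpolation formulas,'' \emph{Ann. of Math.}, vol.~196, 2022.

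\bibitem{LW3} S.~Luo and J.~Wei, ``On Sarnak--Str\"ombergsson conjecture,'' arXiv:2609.17356.

\bibitem{LW4} S.~Luo and J.~Wei, ``On minima of theta and Epstein zeta functions in dimension four,'' arXiv:2609.37615.

\bibitem{Damir} M.~T. Damir, A.~Karrila, L.~Amor\'os, O.~Gnilke, D.~Karpuk, and C.~Hollanti, ``Well-rounded lattices: Towards optimal coset codes for Gaussian and fading wiretap channels,'' arXiv:1609.07723.

\bibitem{COU} L.~Clozel, H.~Oh, and E.~Ullmo, ``Hecke operators and equidistribution of Hecke points,'' \emph{Invent. Math.}, vol.~144, 2001.

\bibitem{RSD} O.~Regev and N.~Stephens-Davidowitz, ``A reverse Minkowski theorem,'' \emph{Ann. of Math.}, vol.~199, 2024; arXiv:1611.05979.

\bibitem{Baernstein} A.~Baernstein II, ``A minimum problem for heat kernels of flat tori,'' \emph{Contemp. Math.}, vol.~201, 1997.

\bibitem{BP} L.~B\'etermin and M.~Petrache, ``Dimension reduction techniques for the minimization of theta functions on lattices,'' arXiv:1607.08716.

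\bibitem{Betermin} L.~B\'etermin, ``Local optimality of cubic lattices for interaction energies,'' arXiv:1611.07798.

\bibitem{CS} J.~H. Conway and N.~J.~A. Sloane, \emph{Sphere Packings, Lattices and Groups}, 3rd~ed. Springer, 1999.

\bibitem{LLBS} C.~Ling, L.~Luzzi, J.-C. Belfiore, and D.~Stehl\'e, ``Semantically secure lattice codes for the Gaussian wiretap channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.

\bibitem{Grayson} D.~R. Grayson, ``Reduction theory using semistability,'' \emph{Comment. Math. Helv.}, vol.~59, 1984.

\bibitem{FS} M.~Faulhuber and S.~Steinerberger, ``Optimal Gabor frame bounds for separable lattices and estimates for Jacobi theta functions,'' \emph{J. Math. Anal. Appl.}, vol.~445, 2017.

\bibitem{Ford} L.~R. Ford, ``Fractions,'' \emph{Amer. Math. Monthly}, vol.~45, 1938.

\end{thebibliography}

\end{document}
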